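# The Exact Tractability Threshold for Splitting Nonlinear RC Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic steady state of a circuit of monotone resistors and capacitors solves $Hv+A(Bv)=b$, where $A$ is differentiation in time. The three operators are maximal monotone, but the equation need not be monotone. We locate the exact boundary of its tractability in terms of nonlinearity and stiffness. Suppose that the slopes of the resistors and capacitors deviate from nominal values by relative amounts at most $\alpha$ and $\beta$, and that the time constants of the nominal circuit span a ratio at most $\Lambda>1$. Set
$$\Gamma=\frac{\alpha^2\beta^2\Lambda}{(1-\alpha^2)(1-\beta^2)}.$$
For $\Gamma<1$, a triangular warped-resolvent iteration converges linearly, with a factor independent of the circuit size, the period, and the time grid. For $\Gamma\le1$, the discretized problem is solvable in polynomial time. For $\Gamma>1$, it is PPAD-complete, even at constant accuracy and with finitely many types of two-terminal elements. In particular, arbitrarily weak nonlinearity makes passive RC circuits as hard to solve as general Brouwer fixed-point problems.

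## 1. Introduction

Networks of monotone resistors were an early source of monotone operator theory [2]. More recently, operator splitting has been used to compute the periodic response of circuits that also contain linear capacitors and inductors [3, 4]. Nonlinear capacitors obstruct this program. Their current is the time derivative of a monotone function of the voltage, and this composition is not monotone in general.

We consider the nodal equation of a nonlinear RC circuit,
$$Hv+A(Bv)=b. \tag{1.1}$$
Here $v$ is the periodic vector of node voltages, $Hv$ collects the resistor currents, $Bv$ collects the capacitor charges, $A=d/dt$, and $b$ is a periodic source current. We ask how far efficient computation extends once both $H$ and $B$ are nonlinear.

### 1.1. Relation to existing splitting and circuit theory

Qu, Wu, and Chaffey [1] introduced splitting methods for inclusions of the form (1.1), with the nonlinear capacitor as a motivating example. Their gain certificate requires a strictly contractive resolvent of $A$. This fails for differentiation, whose resolvent fixes constant signals. Their condition for a monotone lift then requires $H$ to be a positive multiple of the identity, up to translation, and their capacitor example has $H=0$. Thus nonlinear resistors and nonlinear capacitors are not covered together. Other recent splitting frameworks treat resistive networks [5] and semimonotone inclusions with linear couplings [6].

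Circuit theory supplies sufficient conditions for a unique steady state, including cases in which one kind of element is linear [7]. The small angle theorem [8] gives another sufficient condition. At $\Lambda=1$, our inequality $\Gamma<1$ becomes its angle condition $\arcsin\alpha+\arcsin\beta+\pi/2<\pi$. These results do not say whether a different method could succeed when their hypotheses fail. We know of no earlier hardness theorem for the periodic steady state of monotone RC circuits. The BQP-hardness result of [9] concerns transients of linear LC networks given by oracles.

Several ingredients of our proof are classical. The iteration is a relaxation around the nominal linear circuit, as in harmonic balance [10], written as a warped resolvent [11]. Its analysis adapts the gain matrices of [1] to squared energy norms. The hard circuits use the fact that a pumped capacitor gives power gain under frequency conversion [12]. We also use the vertex principle for multi-affine determinants from robust control [13], and the principle that a Sobolev function is nearly affine at most scales [14].

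### 1.2. Threshold mechanism

A capacitor with a rapidly switched slope converts a constant voltage into an alternating one. If its charge stays constant, the ratio of alternating to constant mean-square voltage can reach $\beta^2/(1-\beta^2)$. A switched resistor carrying no mean current converts back, with ratio up to $\alpha^2/(1-\alpha^2)$. Placing the constant component in a slow mode and the alternating component in a fast mode contributes a factor $\Lambda$. The product is $\Gamma$.

When $\Gamma<1$, this loop attenuates every error. When $\Gamma>1$, it can be closed to form a comparator, and networks of comparators encode PPAD-complete problems. For example, if all slopes may vary by $\pm10\%$, the transition is at exactly $\Lambda=9801$.

### 1.3. Contributions and organization

1. We prove that a triangular iteration converges linearly throughout $\Gamma<1$, in continuous time and on every grid.
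2. For every $\Gamma>1$, we construct a singular pumped network from two-terminal resistors and capacitors alone.
3. We convert this network into a comparator and prove PPAD-completeness. Unless all problems in PPAD are solvable in polynomial time, no other kernel, metric, or algorithm enlarges the tractable parameter region.

Section 2 defines the problem and states the main theorem. Section 3 treats $\Gamma\le1$. Section 4 constructs the singular network, and Section 5 gives the reduction.

## 2. Monotone RC circuits as operator compositions

### 2.1. The circuit class

Fix rational numbers $\alpha,\beta\in(0,1)$ and $\Lambda>1$. A circuit has a ground node, $n$ further nodes, a set $E_R$ of resistors, and a set $E_C$ of capacitors. Each element $e$ joins two distinct nodes. It has an incidence vector $a_e\in\mathbb R^n$, a nominal value $\nu_e>0$, and a time-invariant law $\phi_e:\mathbb R\to\mathbb R$ with $\phi_e(0)=0$. We require
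$$\left|\frac{\phi_e(x)-\phi_e(x')}{x-x'}-\nu_e\right|\le
\begin{cases}\alpha\nu_e,&e\in E_R,\\ \beta\nu_e,&e\in E_C,\end{cases}
\qquad x\ne x'. \tag{2.1}$$
Define
$$Hv=\sum_{e\in E_R}\phi_e(a_e^{\mathsf T}v)a_e,\qquad
Bv=\sum_{e\in E_C}\phi_e(a_e^{\mathsf T}v)a_e,$$
and the nominal conductance and capacitance matrices
$$G=\sum_{e\in E_R}\nu_ea_ea_e^{\mathsf T},\qquad
C=\sum_{e\in E_C}\nu_ea_ea_e^{\mathsf T}.$$
The circuit is *admissible* if (2.1) holds and, for some $\lambda>0$,
$$0\prec\lambda C\preceq G\preceq\Lambda\lambda C. \tag{2.2}$$
In that case $H$ and $B$ are Lipschitz gradients of strongly convex functions.

Signals have period $T$. In continuous time they belong to $L^2(0,T;\mathbb R^n)$, and $A=d/dt$ is defined on periodic $H^1$ functions. On a grid of $N$ points we use the backward difference of [1],
$$(Aq)_t=\frac NT(q_t-q_{t-1}),\qquad t\in\mathbb Z/N\mathbb Z.$$
In both cases $A$ acts on each coordinate as a linear maximal monotone operator, while $H$, $B$, and constant matrices act pointwise in time. A bar denotes the time average, $\|\cdot\|_\infty$ is the maximum over coordinates and time, and $\|v\|_P^2=\langle v,Pv\rangle$ for a matrix $P\succ0$.

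### 2.2. The steady-state problem

An instance of $\mathrm{PSS}(\alpha,\beta,\Lambda)$ consists of an admissible circuit with piecewise linear laws, the numbers $\lambda$ and $T$, the $N$ samples of $b$, and a tolerance $\varepsilon>0$. All data are rational and written in binary. The task is to find $v$ with
$$\|Hv+A(Bv)-b\|_\infty\le\varepsilon. \tag{2.3}$$
The class PPAD [15] has the computation of Brouwer fixed points among its complete problems.

**Theorem 2.1 (Exact tractability threshold).**

1. *If $\Gamma<1$, every admissible circuit has a unique steady state for every $b$, in continuous time and on every grid. Algorithm 1 below converges to it linearly, with a factor depending only on $(\alpha,\beta,\Lambda)$.*
2. *If $\Gamma\le1$, then $\mathrm{PSS}(\alpha,\beta,\Lambda)$ is solvable in polynomial time.*
3. *If $\Gamma>1$, then $\mathrm{PSS}(\alpha,\beta,\Lambda)$ is PPAD-complete. It remains so when $N$, $T$, and $\varepsilon$ are fixed, all nodes other than ground have bounded degree, and the laws and source samples come from a fixed finite set. These choices depend only on $(\alpha,\beta,\Lambda)$.*

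The reduction in part 3 also works on every sufficiently fine grid and in continuous time; see Theorem 5.4. We first show that steady states exist on both sides of the threshold.

**Proposition 2.2 (Existence and membership in PPAD).** *An admissible circuit has a steady state for every bounded $b$. Moreover, $\mathrm{PSS}(\alpha,\beta,\Lambda)$ belongs to PPAD.*

*Proof.* Write $B=\nabla f$ and $Fv=Hv+A(Bv)-b$. On a grid, put $q_t=Bv_t$. Convexity of the conjugate $f^*$ gives
$$\langle q_t-q_{t-1},v_t\rangle\ge f^*(q_t)-f^*(q_{t-1}).$$
Summing over a period shows that $\langle A(Bv),v\rangle\ge0$. Hence
$$\langle Fv,v\rangle\ge(1-\alpha)\|v\|_G^2-\langle b,v\rangle>0$$
whenever $\|v\|_\infty\ge R$, where $R$ has polynomial bit length for rational data.

The map $v\mapsto\operatorname{proj}_{[-R,R]^{nN}}(v-Fv)$ has a fixed point. Every fixed point satisfies $\langle Fv,v\rangle\le0$, so it is interior and solves $Fv=0$. For piecewise linear laws, this map is computed by a polynomial-size circuit of additions, rational scalings, maxima, and minima. Finding an exact fixed point of such a self-map of a cube is in PPAD [16].

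In continuous time, consider $\dot q=b-H(B^{-1}q)$. Along its solutions, $\frac d{dt}f^*(q)=\langle v,b-Hv\rangle$ with $v=B^{-1}q$, and this is negative for large $v$. The period map therefore preserves a compact convex sublevel set of $f^*$ and has a fixed point. ∎

## 3. Triangular splitting and gain-matrix convergence

We use the kernel $K=GC^{-1}$. It is diagonalizable with positive eigenvalues, so $(K+A)^{-1}$ is everywhere defined. On each mode it is a scaled ordinary resolvent of $A$.

**Algorithm 1 (Triangular iteration with the nominal kernel).** Choose $v^0$. For $k=0,1,\dots$, set
$$q^{k+1}=(K+A)^{-1}\bigl(KBv^k-Hv^k+b\bigr),\qquad
v^{k+1}=v^k+C^{-1}\bigl(q^{k+1}-Bv^k\bigr).$$

Write $v^{k+1}=\mathcal Tv^k$. The fixed points of $\mathcal T$ are exactly the solutions of (1.1).

**Theorem 3.1 (Contraction in an energy norm).** *Let $r_*$ be the larger root of*
$$(r-\alpha^2)(r-\beta^2)=\alpha^2\beta^2\Lambda.$$
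*For $r\ge r_*$, put $\tau=\lambda(r-\alpha^2)/\alpha^2$ and $P=G+\tau C$. Then*
$$\|\mathcal Tv-\mathcal Tv'\|_P\le\sqrt r\,\|v-v'\|_P.$$
*Furthermore, $r_*<1$ if and only if $\Gamma<1$, and $r_*=1$ if and only if $\Gamma=1$.*

*Proof.* Set $z=v-v'$, $z^+=\mathcal Tv-\mathcal Tv'$, and
$$\xi=Hv-Hv'-Gz,\qquad \zeta=Bv-Bv'-Cz.$$
By (2.1) and the Cauchy–Schwarz inequality over the elements,
$$\|\xi\|_{G^{-1}}\le\alpha\|z\|_G,\qquad
\|\zeta\|_{C^{-1}}\le\beta\|z\|_C. \tag{3.1}$$
Subtracting the two updates gives
$$A(Cz^++\zeta)=-(Gz^++\xi).$$
After a simultaneous congruence we may assume $C=I$ and $G=\operatorname{diag}(g_j)$, with $\lambda\le g_j\le\Lambda\lambda$. Monotonicity of $A$ in coordinate $j$ yields
$$\langle z_j^++\zeta_j,\ z_j^++\xi_j/g_j\rangle\le0.$$
In a Hilbert space, $\langle x+p,x+p'\rangle\le0$ places $x$ in the ball with diameter $[-p,-p']$. It therefore implies
$$\|x\|\le\tfrac12\|p+p'\|+\tfrac12\|p-p'\|\le\bigl(\|p\|^2+\|p'\|^2\bigr)^{1/2}.$$
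Thus $\|z_j^+\|^2\le\|\xi_j\|^2/g_j^2+\|\zeta_j\|^2$. Sum this inequality with weights $g_j$ and with weights $1$, and use (3.1):
$$\begin{pmatrix}\|z^+\|_G^2\\ \|z^+\|_C^2\end{pmatrix}
\le L\begin{pmatrix}\|z\|_G^2\\ \|z\|_C^2\end{pmatrix},
\qquad
L=\begin{pmatrix}\alpha^2&\Lambda\lambda\beta^2\\ \alpha^2/\lambda&\beta^2\end{pmatrix}.$$
We have $(1,\tau)L\le r(1,\tau)$. The first component is an equality, and the second is equivalent to $(r-\alpha^2)(r-\beta^2)\ge\alpha^2\beta^2\Lambda$. This proves the estimate. The last assertion follows because $(r-\alpha^2)(r-\beta^2)$ is increasing for $r\ge\max\{\alpha^2,\beta^2\}$. ∎

*Proof of Theorem 2.1, parts 1 and 2.* Part 1 follows from the contraction principle with $r=r_*$.

For part 2, take $r=1$. Then $P$ is rational and $\mathcal T$ is nonexpansive. Let $v^\star\in[-R,R]^{nN}$ be a steady state, and put $g=v-\mathcal Tv$. Nonexpansiveness gives
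$$\langle g,v-v^\star\rangle_P\ge\tfrac12\|g\|_P^2.$$
The half-space $\{u:\langle g,v-u\rangle_P\ge0\}$ therefore contains the $P$-ball of radius $\|g\|_P/2$ about $v^\star$.

On a grid, $Fv=(G+AC)g$. If $v$ violates (2.3), this radius is at least $2^{-s}$, where $s$ is polynomial in the input length. The central-cut ellipsoid method [17, Chapter 3], run with these cuts, cannot discard that ball. It must therefore reach a point satisfying (2.3) in polynomial time. ∎

## 4. A singular pumped network above the threshold

From now on $\Gamma>1$. In this section, slopes are prescribed separately in $m$ equal time slots. Section 5 realizes this switching with time-invariant laws.

A *pattern* on a network is an array $\theta=(\theta_{e,l})$, $1\le l\le m$, such that $|\theta_{e,l}/\nu_e-1|$ is strictly less than $\alpha$ for resistors and strictly less than $\beta$ for capacitors. Replacing $\nu_e$ by $\theta_{e,l}$ in $G$ and $C$ gives matrices $G_l(\theta)$ and $C_l(\theta)$. Define
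$$M(\theta)=\frac1m\sum_{l=1}^mG_l(\theta)C_l(\theta)^{-1}. \tag{4.1}$$
This matrix sends a constant vector of node charges to the mean resistor current.

**Theorem 4.1 (Singular network).** *There exist an integer $m$, a network with rational nominal values, a rational pattern $\theta$, and rational numbers $\lambda_1,\lambda_2$ such that*
$$\det M(\theta)=0,\qquad 0\prec\lambda_1C\preceq G\preceq\lambda_2C,\qquad \lambda_2<\Lambda\lambda_1.$$

The proof occupies the rest of this section. The nodes will be points $x\in\mathbb R^m$, with ground at the origin, and node $x$ will have voltage $x_l$ in slot $l$. An element from $x$ to $x+d$ then sees the waveform $d$. Singularity follows from the condition

> **(S)** At each node, the total charge is independent of $l$ and the total resistor current has mean zero.

Indeed, the common charge vector is then a nonzero element of $\ker M(\theta)$.

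Call a resistor *unloaded* if its own current has mean zero, and a capacitor *unloaded* if its own charge is constant. Unloaded elements do not affect (S).

### 4.1. Extremal waveforms

Since $\Gamma>1$ and $\Lambda>1$, there are rational $\alpha_0\in(0,\alpha)$ and $\beta_0\in(0,\beta)$ with
$$1<\Lambda_0:=\frac{(1-\alpha_0^2)(1-\beta_0^2)}{\alpha_0^2\beta_0^2}<\Lambda.$$
Choose $m\ge2$ so that $m(1+\alpha_0)/2$ and $m(1+\beta_0)/2$ are integers. With $s$ ranging over $\{\pm1\}^m$, set
$$D_R=\{s:\bar s=\alpha_0\},\qquad D_C=\{\mathbf 1-\beta_0s:\bar s=\beta_0\}.$$
For a linear functional $\xi$ on $\mathbb R^m$, let $Q_R(\xi)$ and $Q_C(\xi)$ be the averages of $\xi(d)^2$ over $D_R$ and $D_C$.

**Lemma 4.2 (Extremal waveforms).** *A resistor whose waveform is a multiple of a vector in $D_R$ is unloaded for a suitable rational choice of relative slopes allowed in a pattern. The same holds for capacitors and $D_C$. The forms $Q_R,Q_C$ are positive definite, and*
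$$\lambda_-Q_C\le Q_R\le\Lambda_0\lambda_-Q_C,\qquad
\lambda_-:=\frac{\alpha_0^2}{(1-\beta_0^2)^2}. \tag{4.2}$$

*Proof.* For a resistor with waveform $s$, use relative slopes $1-\alpha_0s_l$. The mean of $(1-\alpha_0s_l)s_l$ is zero. For a capacitor with waveform $\mathbf 1-\beta_0s$, use relative slopes $1+\beta_0s_l$. The product is the constant $1-\beta_0^2$.

Write $\xi(d)=\xi_0\bar d+\overline{\xi_1d}$, where $\xi_1\in\mathbb R^m$ has mean zero. Each of $D_R,D_C$ is a single orbit under permutations. The corresponding form is therefore
$$\bar d^{\,2}\,\xi_0^2+\frac{\operatorname{var}(d)}{m-1}\,\overline{\xi_1^2}.$$
The pair $(\bar d^{\,2},\operatorname{var}d)$ equals $(\alpha_0^2,\,1-\alpha_0^2)$ on $D_R$ and $((1-\beta_0^2)^2,\,\beta_0^2(1-\beta_0^2))$ on $D_C$. The two ratios are $\lambda_-$ and $\Lambda_0\lambda_-$. ∎

Inequality (4.2) compares conductance and capacitance only for node potentials that are affine functions of position. Theorem 4.1 requires a comparison for all potentials. We obtain it by repeating the elements at many separated length scales.

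### 4.2. A multiscale network

Fix a rational basis $u_1,\dots,u_m$ of $\mathbb R^m$ with $u_1=\mathbf 1$ and $\bar u_i=0$ for $i\ge2$. Volumes, gradients, lattices, and dyadic cubes will refer to coordinates in this basis. Let $\Omega$ be the closed unit cube.

Let $\mathcal V$ be the space of $H^1$ functions on $\Omega$ with integral zero, normed by $\|f\|=\|\nabla f\|_{L^2}$. The Kuhn triangulation of level $k$ cuts each dyadic cube of side $2^{-k}$ into $m!$ simplices, according to the order of the local coordinates. Let $\mathcal V_k\subset\mathcal V$ consist of the continuous functions that are affine on these simplices. These spaces are nested and have dense union. Denote the orthogonal projections onto them by $\Pi_k$.

Choose a dyadic cube in the interior of each simplex of level $0$, all of the same size, and let $U$ be their union. Choose a rational $\ell>0$ such that, for every $d\in D_R\cup D_C$, the vector $\ell d$ has dyadic coordinates and translation by it keeps each chosen cube in its simplex. Let $U_k$ be the union of the rescaled copies of $U$ in all cubes of level $k$, and put $\ell_k=2^{-k}\ell$. Define
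$$\mathcal R_k(f)=\frac1{|D_R|\,|U|\,\ell_k^2}\sum_{d\in D_R}\int_{U_k}|f(x+\ell_kd)-f(x)|^2\,dx,$$
and define $\mathcal C_k$ in the same way from $D_C$.

For fixed $k$, these forms are bounded on $L^2(\Omega)$. Integration along segments gives
$$\mathcal R_k(f)+\mathcal C_k(f)=O(\|f\|^2)\qquad(f\in\mathcal V), \tag{4.3}$$
uniformly in $k$. Writing $Df$ for the differential, we also have
$$\mathcal R_k(f)=\int_\Omega Q_R(Df),\qquad
\mathcal C_k(f)=\int_\Omega Q_C(Df)\qquad(f\in\mathcal V_k). \tag{4.4}$$

The construction uses a power of two $p\ge2$, a small $\eta$ with $1/\eta$ an integer, the number $J=\eta^{-2}$, and levels $k_1<\dots<k_{J+1}<k$. Put $h=2^{-k}$. We take $k$ large enough that every $U_{k_j}$ is a union of level-$k$ cubes and all displacements below are lattice vectors. The nodes are the points of the lattice of mesh $h$ in $\Omega$. There are three families of elements.

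**Layers.** For each $j\le J$, each $d\in D_R$, and each level-$k$ cube in $U_{k_j}$ with lowest corner $x$, join $x$ to $x+\ell_{k_j}d$ by a resistor of nominal value
$$\frac{h^m}{J\,|D_R|\,|U|\,\ell_{k_j}^2}.$$
Insert capacitors in the same way using $D_C$. Give these elements the slopes of Lemma 4.2, so that they are unloaded.

**Lattice.** Join each pair of lattice neighbors by a resistor of value $\eta\lambda_-h^{m-2}$ and a capacitor of value $\eta h^{m-2}$. Their slopes are nominal in every slot.

Along a lattice line in direction $u_1$, the capacitors are unloaded and each resistor carries the current $\eta\lambda_-h^{m-1}$. Along a line in direction $u_i$, $i\ge2$, the resistors are unloaded and each capacitor carries the charge $\eta h^{m-1}u_i$.

**Return paths.** For each lattice line from a boundary point $x$ to $x+u_i$, add a path through the points
$$x+\frac jp\,u_i+\begin{cases}0,&j\text{ even},\\ w,&j\text{ odd},\end{cases}\qquad j=0,\dots,p.$$
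Here $w=\pm u_2/2$ if $i=1$ and $w=\pm u_1/2$ otherwise, with the sign chosen so that $x+w\in\Omega$. Each step has waveform $d=u_i/p\pm w$.

- If $i=1$, use resistors of nominal value $p\eta\lambda_-h^{m-1}$ and relative slopes $1-2d_l/(p\,\overline{d^2})$. Since $\bar d=1/p$, each has mean current $-\eta\lambda_-h^{m-1}$.
- If $i\ge2$, use capacitors of nominal value $p\eta h^{m-1}$ and relative slopes $1-2(u_i)_l/(p\,d_l)$. Each has charge $-\eta h^{m-1}u_i$ plus a constant.

These relative slopes are $1+O(1/p)$. Fix $p$ large enough that they are allowed in a pattern.

The contribution of each lattice line to (S) cancels at its interior nodes. So does that of its return path, and the two contributions cancel each other at the endpoints. Hence (S) holds and $\det M(\theta)=0$. All data are rational.

### 4.3. The time constants of the network

It remains to choose $\eta$ and the levels. Implied constants in this subsection do not depend on these choices.

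Identify node potentials, modulo constants, with functions $f\in\mathcal V_k$. Let $f^\flat$ be the step function that takes, on each level-$k$ cube, the value of $f$ at its lowest corner. The quadratic forms of the nominal matrices are
$$\begin{aligned}
G[f]&=\frac1J\sum_{j=1}^J\mathcal R_{k_j}(f^\flat)+\eta\lambda_-\bigl(\mathcal E(f)+\mathcal Z_R(f)\bigr),\\
C[f]&=\frac1J\sum_{j=1}^J\mathcal C_{k_j}(f^\flat)+\eta\bigl(\mathcal E(f)+\mathcal Z_C(f)\bigr).
\end{aligned}$$
Here $\mathcal E$ is $h^{m-2}$ times the sum of squared differences over lattice edges. The forms $\mathcal Z_R,\mathcal Z_C$ are $ph^{m-1}$ times the corresponding sums over return paths.

Let $\Sigma$ be the union of the slices of $\Omega$ on which some coordinate is a multiple of $1/p$. Every node of a return path lies on $\Sigma$ and belongs to boundedly many such paths. Scaling and equivalence of norms on a single cube give, for $f\in\mathcal V_k$,
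$$\|f\|^2=O(\mathcal E(f)),\qquad
\|f-f^\flat\|_{L^2}=O(h\|f\|),\qquad
\mathcal Z_R(f)+\mathcal Z_C(f)=O\Bigl(\int_\Sigma f^2\Bigr). \tag{4.5}$$

The embedding $\mathcal V\to L^2(\Omega)$ and the trace map $\mathcal V\to L^2(\Sigma)$ are compact. Their compositions with $I-\Pi_i$ therefore tend to zero in operator norm as $i\to\infty$. Choose $k_1$ so that
$$\int_\Sigma f^2=O\bigl(\|\Pi_{k_1}f\|^2+\eta\|f\|^2\bigr)\qquad(f\in\mathcal V). \tag{4.6}$$
Then choose $k_2,\dots,k_{J+1}$ successively so that
$$(\mathcal R_{k_j}+\mathcal C_{k_j})(f-\Pi_{k_{j+1}}f)\le\|f\|^2/J\qquad(f\in\mathcal V). \tag{4.7}$$
Finally, use (4.5) to choose $k$ so that, for all $j\le J$,
$$(\mathcal R_{k_j}+\mathcal C_{k_j})(f^\flat-f)\le\|f\|^2/J\qquad(f\in\mathcal V_k). \tag{4.8}$$

Introduce the comparison forms
$$\begin{aligned}
G^\circ[f]&=\frac1J\sum_j\mathcal R_{k_j}(\Pi_{k_j}f)+\eta\lambda_-\mathcal E(f),\\
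C^\circ[f]&=\frac1J\sum_j\mathcal C_{k_j}(\Pi_{k_j}f)+\eta\,\mathcal E(f).
\end{aligned}$$
By (4.2) and (4.4),
$$\lambda_-C^\circ\le G^\circ\le\Lambda_0\lambda_-C^\circ. \tag{4.9}$$
Since $\|\Pi_{k_j}f\|\ge\|\Pi_{k_1}f\|$, both forms dominate a fixed positive multiple of
$$\mathcal N(f):=\|\Pi_{k_1}f\|^2+\eta\|f\|^2.$$

Now decompose
$$f^\flat-\Pi_{k_j}f=(f^\flat-f)+(f-\Pi_{k_{j+1}}f)+(\Pi_{k_{j+1}}-\Pi_{k_j})f.$$
The last terms are mutually orthogonal as $j$ varies, so their squared norms sum to at most $\|f\|^2$. Together with (4.3), (4.7), and (4.8), this gives
$$\frac1J\sum_j\mathcal R_{k_j}(f^\flat-\Pi_{k_j}f)=O(\|f\|^2/J)=O(\eta\,\mathcal N(f)).$$
By (4.5) and (4.6), also $\eta\mathcal Z_R(f)=O(\eta\,\mathcal N(f))$. The triangle inequality for the direct sum of these seminorms yields
$$\Bigl(\sqrt{G[f]}-\sqrt{G^\circ[f]}\Bigr)^2=O(\eta\,\mathcal N(f))=O(\eta\,G^\circ[f]).$$
The same argument applies to $C$. Hence $G[f]/G^\circ[f]$ and $C[f]/C^\circ[f]$ are $1+O(\sqrt\eta)$, uniformly in $f\ne0$.

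By (4.9), the ratio of the extreme eigenvalues of $C^{-1}G$ is at most $\Lambda_0(1+O(\sqrt\eta))$. This is less than $\Lambda$ for small $\eta$, which proves Theorem 4.1. ∎

## 5. From a singular network to PPAD-hardness

We call the network of Theorem 4.1 a *cell*. It is fixed for the rest of the paper.

### 5.1. Saturation produces a comparator

A pump can prescribe the slopes of a time-invariant element only for signals of bounded size. We must prevent additional steady states from appearing outside that range. For this purpose we use a minimal singular pattern.

Let $\nu$ denote the nominal pattern, and let $[\nu,\theta]$ be the coordinate box with opposite corners $\nu$ and $\theta$. A coordinate $(e,l)$ is *active* in $\theta$ if $\theta_{e,l}\ne\nu_e$.

**Lemma 5.1 (Minimal singular pattern).** *The cell has a rational pattern $\theta^*$ such that $\det M(\theta^*)=0$ and $\det M(\theta)>0$ for every other $\theta\in[\nu,\theta^*]$.*

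*Proof.* By the Schur complement formula,
$$\Delta(\theta):=\det M(\theta)\prod_l\det C_l(\theta)
=\det\begin{pmatrix}\operatorname{diag}(C_1,\dots,C_m)&-\mathbf 1\otimes I\\ \frac1m(G_1\ \cdots\ G_m)&0\end{pmatrix}.$$
Each slope enters this block matrix through a rank-one term. Thus $\Delta$ is affine in each coordinate. Also $\Delta(\nu)>0$.

Start from the singular pattern $\theta$ of Theorem 4.1. Among the vertices of $[\nu,\theta]$ with $\Delta\le0$, choose one, $\theta'$, with the fewest active coordinates. Then $\Delta>0$ at every other vertex of $[\nu,\theta']$.

Move one active coordinate of $\theta'$ toward its nominal value until $\Delta=0$, and call the resulting rational pattern $\theta^*$. Every other vertex of $[\nu,\theta^*]$ is a positive vertex of the old box or lies on an edge between two positive vertices. Multilinear interpolation gives $\Delta>0$ on $[\nu,\theta^*]\setminus\{\theta^*\}$. ∎

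Some resistor coordinate $(e,l)$ is active in $\theta^*$. Otherwise $M(\theta^*)$ would be the product of the positive definite matrices $G$ and $\frac1m\sum_lC_l^{-1}$.

Take one terminal of this resistor as ground and call the other the *input node*. Changing the ground replaces $M$ and $C^{-1}G$ by similar matrices. We may thus assume that $a:=a_e$ is the coordinate vector of the input node.

The function $\det M$ is affine in $\theta_{e,l}$, and it is nonconstant on that coordinate line through $\theta^*$ by Lemma 5.1. Hence its derivative
$$\tfrac1m\,a^{\mathsf T}C_l(\theta^*)^{-1}\operatorname{adj}M(\theta^*)\,a$$
is nonzero. It follows that $\ker M(\theta^*)$ is one-dimensional and is spanned by $\operatorname{adj}M(\theta^*)a$. Let $q^*$ be the positive multiple of this vector for which $v_l^*:=C_l(\theta^*)^{-1}q^*$ satisfies
$$\max_{(e,l)\text{ active}}|a_e^{\mathsf T}v_l^*|=1.$$

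Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. In slot $l$, give element $e$ the law
$$\phi_{e,l}(x)=\nu_ex+(\theta^*_{e,l}-\nu_e)\operatorname{sat}(x). \tag{5.1}$$
Let $H_l,B_l$ be the resulting nodal maps. They are bi-Lipschitz bijections. Define
$$\Phi(q)=\frac1m\sum_lH_l(B_l^{-1}q).$$

**Lemma 5.2 (Comparator property).**

1. *The zeros of $\Phi$ are the points $xq^*$ with $|x|\le1$. For such $x$, one has $B_l^{-1}(xq^*)=xv_l^*$.*
2. *Suppose that $q_i\to xq^*$ with $|x|\le1$, that $\delta_i\downarrow0$, and that $\Phi(q_i)/\delta_i\to\iota a$ with $\iota\ne0$. Then $x=\operatorname{sgn}\iota$.*

*Proof.* The secant slopes
$$\theta(q)_{e,l}=\nu_e+\frac{\theta^*_{e,l}-\nu_e}{\max\{1,|a_e^{\mathsf T}B_l^{-1}q|\}}$$
depend continuously on $q$, lie in $[\nu,\theta^*]$, and satisfy $\Phi(q)=M(\theta(q))q$. Moreover, $\theta(q)=\theta^*$ exactly when
$$|a_e^{\mathsf T}C_l(\theta^*)^{-1}q|\le1\quad\text{for all active }(e,l), \tag{5.2}$$
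and in that case $B_l^{-1}q=C_l(\theta^*)^{-1}q$. By Lemma 5.1, a nonzero zero of $\Phi$ must have $\theta(q)=\theta^*$. This proves part 1.

For part 2, we have $\theta(q_i)\to\theta^*$. Multiplying by the adjugate gives
$$\frac{\det M(\theta(q_i))}{\delta_i}\,q_i\longrightarrow
\iota\operatorname{adj}M(\theta^*)a=c\,\iota\,q^*,\qquad c>0.$$
If $|x|<1$, then (5.2) holds for $q_i$ when $i$ is large, so the left side vanishes. This is impossible. Hence $|x|=1$, and nonnegativity of the determinants gives $x=\operatorname{sgn}\iota$. ∎

The vectors $v_l^*$ are not all equal. Otherwise $M(\theta^*)q^*=0$ would give a null vector of $\sum_lG_l\succ0$. Choose an *output node* $o$ at which $(v_l^*)_o$ depends on $l$. Let $\omega\in\mathbb R^m$ be this waveform minus its mean. Fix a rational $\mu>0$ with $\mu\|\omega\|_\infty<\alpha$, and set
$$\sigma=\tfrac12\mu\,\overline{\omega^2}>0.$$

### 5.2. Comparator networks

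An instance of Pure-Circuit consists of variables and gates, each variable being the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output belongs to $\{0,1\}$. If the input belongs to $\{0,1\}$, both outputs equal it.

Deligkas, Fearnley, Hollender, and Melissourgos proved that this problem is PPAD-complete [18].

**Lemma 5.3 (Hardness of comparator networks).** *Let $W$ range over square matrices with entries in $\{0,\pm1\}$ and at most two nonzero entries in each row and column, and let $c_j\in\{0,\pm\frac12,-1\}$. It is PPAD-hard to find $x$ with entries in $[-1,1]$ such that $I_j:=(Wx)_j+c_j$ satisfies*
$$|I_j|\ge\tfrac14\quad\Longrightarrow\quad x_j\operatorname{sgn}I_j\ge\tfrac78
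\qquad\text{for all }j. \tag{5.3}$$

*Proof.* Read $x_j\ge7/8$ as $1$, read $x_j\le-7/8$ as $0$, and read all other values as $\bot$.

For a NOR gate with inputs $k,k'$, use $I_j=-x_k-x_{k'}-1$. This is at least $3/4$ if both inputs are $0$, and at most $-7/8$ if some input is $1$.

For the outputs of a PURIFY gate with input $k$, use $x_k+\frac12$ and $x_k-\frac12$. One of these has modulus at least $1/2$. If $|x_k|\ge7/8$, both have the sign of $x_k$ and modulus at least $3/8$.

Finally, the choice $I_j=x_k$ copies the values $0$ and $1$. Binary trees of such copies reduce the number of uses of each variable to two. ∎

### 5.3. The time-invariant circuit

Fix $(W,c)$ as in Lemma 5.3. The construction uses an integer $S\ge3$ and a small rational $\delta>0$, both independent of $(W,c)$. Set
$$T=\varepsilon=\delta^2.$$

**Cells.** Take one cell for each index $j$, all with a common ground. Number the nonground nodes of a cell $1,2,\dots$, and let $\chi$ be the vector of these numbers. Then $|a_e^{\mathsf T}\chi|\ge1$ for every element. Give element $e$ slope $\theta^*_{e,l}$ on the interval of radius $1$ about $lS\,a_e^{\mathsf T}\chi$, for $l=1,\dots,m$, and slope $\nu_e$ elsewhere.

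**Links.** For each $W_{jk}\ne0$, add one node and three elements:

- a linear capacitor of value $2\delta/\lambda_1$ from this node to the output of cell $k$;
- a linear resistor of conductance $\delta$ from this node to the input of cell $j$;
- a resistor of nominal value $\delta$ from this node to ground, with slope $\delta(1-W_{jk}\mu\omega_l)$ on $[(l-\frac12)S,(l+\frac12)S]$ for $l=1,\dots,m$, and slope $\delta$ elsewhere.

For each link entering cell $j$, subtract $\delta/2$ from all slopes of the resistor that defines its input node. Its nominal value is unchanged. Extend $\chi$ to the whole circuit by giving each link node the value $1$.

**Sources.** A *pump* is a scalar periodic signal $\pi$ that equals $l$ during a fraction of the period within $\delta^2$ of $1/m$, for each $l=1,\dots,m$. We call these times slot $l$. For $N=m$, let $\pi$ run through $1,\dots,m$. Pumps also exist on every sufficiently fine grid. In continuous time we take a continuous piecewise linear pump with short transitions. Put
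$$v^0=S\pi\chi,\qquad b=Hv^0+A(Bv^0)+b^{\rm dc},$$
where $b^{\rm dc}$ injects the constant current $\delta\sigma c_j$ at the input of cell $j$.

**Theorem 5.4 (Steady states solve comparator networks).** *There are $S$ and $\delta$, depending only on $(\alpha,\beta,\Lambda)$, for which this circuit is admissible and has the following property, for every pump in either time setting.*

*Let $Bv\in\operatorname{dom}A$ and let $v$ satisfy (2.3). Let $q_j$ be the mean nodal charge of the capacitors of cell $j$ under $v$, minus the same quantity under $v^0$. Then*
$$x_j=\operatorname{sat}\bigl(\langle q_j,q^*\rangle/\|q^*\|^2\bigr)$$
*satisfies (5.3).*

*Proof.* All estimates below are uniform in $(W,c)$, the pump, and $v$. Each cell meets at most four links.

*Step 1: admissibility.* The inequalities defining a pattern are strict, so (2.1) holds for small $\delta$. Consider a link node with potential $y$, and put $y'=\sqrt\delta\,y$. Its contributions to the nominal forms are
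$$\begin{aligned}
\delta y^2+\delta(y-a^{\mathsf T}v_j)^2&=2y'^2+O(\sqrt\delta)\bigl(y'^2+\|v_j\|^2\bigr),\\
\frac{2\delta}{\lambda_1}\bigl(y-(v_k)_o\bigr)^2&=\frac2{\lambda_1}y'^2+O(\sqrt\delta)\bigl(y'^2+\|v_k\|^2\bigr).
\end{aligned}$$
The nominal forms of the circuit are therefore within factors $1+O(\sqrt\delta)$ of block-diagonal forms whose ratio lies in $[\lambda_1,\lambda_2]$. Fix a rational $\lambda$ with $\lambda_2/\Lambda<\lambda<\lambda_1$. Then (2.2) holds for small $\delta$.

*Step 2: a bound independent of $S$.* Put $z=v-v^0$ and $Z=\|z\|_\infty$. This is finite, since $Bv$ is bounded. From now on, all voltages, charges, and currents are deviations from their values under $v^0$. Write $z_j$ for the voltages of cell $j$ and $y$ for the voltage of a link node. In both time settings,
$$\overline{Aq}=0,\qquad \operatorname{osc}q\le T\|Aq\|_\infty,$$
where $\operatorname{osc}$ denotes the oscillation over a period.

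By (2.3), every nodal charge has oscillation $O(\delta^2(1+Z))$. A link node meets only one capacitor, so this bound holds for that capacitor's charge. By subtraction, it also holds for the nodal charges of each cell's own capacitors. In particular, for a link leaving cell $k$,
$$\operatorname{osc}\bigl(y-(z_k)_o\bigr)=O(\delta(1+Z)). \tag{5.4}$$

Apart from the correction at the input resistor, each cell law differs from its nominal linear law by a function bounded independently of $S$. The charge of cell $j$ is thus $Cz_j+O(1)$, where $C$ and $G$ now denote the cell matrices. Its mean current balance reads $G\bar z_j=O(1+\delta Z)$. These two facts bound the oscillation and the mean of $z_j$, so
$$\|z_j\|_\infty=O(1+\delta Z).$$

By (5.4), $\operatorname{osc}y=O(1+\delta Z)$. The mean current balance at a link entering cell $j$, divided by $\delta$, is
$$\overline{(1+\gamma)y}=a^{\mathsf T}\bar z_j+O(\delta), \tag{5.5}$$
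where $\gamma(t)\in(0,2)$ is the relative secant slope of its grounded resistor. Hence $\|y\|_\infty=O(1+\delta Z)$ as well.

We conclude that $Z=O(1+\delta Z)$. For small $\delta$ this gives $Z\le Z_0$, with $Z_0$ independent of $S$. Fix $S\ge2Z_0+3$. Then, in slot $l$, the cell elements obey (5.1), apart from the input correction, and we may take $\gamma=1-W_{jk}\mu\omega_l$ in (5.5).

*Step 3: averaging.* The charge of cell $j$ equals $q_j+O(\delta^2)$ at all times. In slot $l$, therefore,
$$z_j=B_l^{-1}q_j+O(\delta^2).$$
The mean current of its uncorrected resistors is $\Phi(q_j)+O(\delta^2)$. All other mean currents at this cell are $O(\delta)$, so $\Phi(q_j)=O(\delta)$. The $q_j$ are bounded. By compactness and Lemma 5.2(1), as $\delta\to0$,
$$q_j=x_jq^*+o(1),\qquad z_j=x_jv_l^*+o(1)\quad\text{in slot }l. \tag{5.6}$$

Consider the link from $k$ to $j$. By (5.4) and (5.6), its voltage in slot $l$ is $y=\bar y+x_k\omega_l+o(1)$. Substituting in (5.5) gives
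$$2\bar y-2\sigma W_{jk}x_k=a^{\mathsf T}\bar z_j+o(1).$$
The mean current that this link delivers to cell $j$ is consequently
$$\delta(\bar y-a^{\mathsf T}\bar z_j)=\delta\sigma W_{jk}x_k-\tfrac\delta2\,a^{\mathsf T}\bar z_j+o(\delta).$$
The input correction cancels the second term. Outgoing links attach only through capacitors and draw no mean current. Adding the source $b^{\rm dc}$, we obtain
$$\Phi(q_j)=\delta\sigma I_ja+o(\delta). \tag{5.7}$$

*Step 4: choice of $\delta$.* Suppose that (5.3) fails for a sequence of instances, signals, and cells with $\delta\downarrow0$. Along a subsequence, $x_j\to x$ and $I_j\to\iota$, with $|\iota|\ge1/4$ and $x\operatorname{sgn}\iota\le7/8$. By (5.6), (5.7), and Lemma 5.2(2), we have $x=\operatorname{sgn}\iota$. This is a contradiction, so every sufficiently small $\delta$ works. ∎

*Proof of Theorem 2.1, part 3.* Fix $S$ and $\delta$ as in Theorem 5.4, and take $N=m$. The circuit has size linear in the dimension of $W$, and its nonground nodes have bounded degree. The cell is fixed and there are finitely many local configurations of links and biases. Hence all laws and source samples belong to a fixed finite set with rational data.

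The circuit and the decoding $v\mapsto x$ are computable in polynomial time. Lemma 5.3 gives PPAD-hardness, and Proposition 2.2 gives membership. ∎

## Conclusions and future work

For monotone RC circuits described by slope tolerances and a bound on the spread of time constants, the boundary of efficient computation is
$$\alpha^2\beta^2\Lambda=(1-\alpha^2)(1-\beta^2).$$
Below it, one resolvent step for the nominal linear circuit is a global contraction. Above it, finding any approximate steady state is PPAD-complete. Since every positive pair $(\alpha,\beta)$ crosses the boundary at a finite $\Lambda$, weak nonlinearity alone cannot guarantee polynomial-time simulation unless all of PPAD is tractable.

The hardness result is a worst-case statement. Its cell is large, we give no explicit bound on its size, and the construction allows sources at every node. It also needs $\Lambda>1$, so the threshold for circuits with exactly equal time constants remains open. Further questions are the corresponding threshold for circuits with inductors, and whether planar circuits or circuits with a single source have a larger tractable region.
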